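# Distributed Resource Allocation over Stochastic Networks: Exact Worst-case Recovery Rate of Linear One-message Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a distributed algorithm forgets a disturbance on the worst stochastic network. We consider i.i.d. symmetric doubly stochastic networks with $\lambda_2(\mathbb E W^2)\le\sigma^2$, arbitrary numbers of agents and resources, and smooth strongly convex costs with condition number $\kappa$. The algorithms are linear in states, gradients and messages, with constant coefficients shared by all agents. Recovery means that two runs approach each other in mean square while further disturbances, which may depend on the past, act on both. For algorithms that send one vector per iteration, we prove that the worst-case recovery rate is given exactly by a one-parameter family of small linear matrix inequalities. When $\kappa=1$, their worst network has only two agents. For any number of messages and $\kappa>1$, the best recovery time of such an algorithm for resource allocation is $\Theta(\kappa+\sqrt\kappa/(1-\sigma))$, and a one-message deviation-tracking method attains this order. Finally, we obtain asymptotically sharp stepsize limits for recovery of the weighted gradient method.

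## I. Introduction

In distributed resource allocation, agents share a total demand at minimum cost by communicating with their neighbors. In applications such as economic dispatch, links fail at random and outputs are continually disturbed. The designer rarely knows the law of the failures, and must choose the algorithm from a bound on the connectivity. It is therefore important to know exactly what such a bound guarantees.

The weighted gradient method [2] preserves the total allocation, so it cannot correct a disturbance of that total. Ding, Zhu, Chen and Guan [1] add a deviation tracker and study the resulting algorithm over i.i.d. networks that are connected in mean. Their stepsize conditions are only sufficient. They optimize the stepsizes for fixed networks and support the use of these values on stochastic networks by simulation. This leaves two questions. What is the true worst-case rate over stochastic networks, and which algorithm has the best one?

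Integral quadratic constraints [3] give systematic rate bounds for distributed algorithms on fixed networks [4] and on arbitrarily switching networks [5]. Performance estimation gives bounds of a similar kind [6]. These tests do not use independence of the networks over time. Packet loss is analyzed in [7] when all links fail together or when the graph is known, and [8] gives decoupled sufficient conditions for Bernoulli losses. Exact tests are known for a given linear system with multiplicative noise [9] and for abstract quadratic constraints [10], [11]. However, a signal that satisfies such constraints need not be produced by any i.i.d. network with nonnegative weights. To our knowledge, no exact test was known for the whole class of networks in [1].

As for the best rate, undisturbed consensus optimization over adversarial networks with condition number $\chi$ needs $\Theta(\chi\sqrt\kappa)$ communication rounds per digit [12]. The factor $\sqrt\kappa$ can be obtained without momentum when all links are skipped together [13]. In the centralized case, linear methods do not improve on the rate of gradient descent for sector-bounded gradients [14].

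The contributions of this paper are as follows. They concern linear first-order algorithms with constant, common coefficients, and the recovery rate defined in Section II.

1. We give matrix inequalities that bound the worst-case recovery rate for any number of messages (Theorem 1). For one message, we prove that the bound is **exact** (Theorem 2). Every faster rate is violated by a single finite i.i.d. network with positive weights and fixed convex costs. The numbers of agents and resources in this instance may be large. For $\kappa=1$, two agents suffice (Corollary 1).
2. For $\kappa>1$, every such algorithm that solves the resource allocation problem has recovery time $\Omega(\kappa+\sqrt\kappa/(1-\sigma))$, whatever its numbers of states and messages (Theorem 3). A method with three states and one message attains this order (Theorem 4).
3. For the weighted gradient method with fixed $\kappa>1$, we find the largest resilient stepsize and the best recovery rate, with sharp constants as $\sigma\to1$ (Proposition 1). With sufficiently many agents and resources, a stepsize suited to all fixed networks can amplify small perturbations exponentially on a stochastic network.

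*Notation:* Elements of $\mathbb R^u$ are rows. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\varrho(\cdot)$ for the spectral radius. Let $\|X\|_E=(\mathbb E\|X\|^2)^{1/2}$, $|X|_P^2=\operatorname{tr}(X^TPX)$, $J=\mathbf 1\mathbf 1^T/n$ and $a_+=\max\{a,0\}$. A variable without an agent index is stacked over all agents, and a superscript $+$ denotes the next iterate.

## II. Problem Formulation

Consider $n$ agents with demands $d_i\in\mathbb R^u$ and the problem

$$\min_{x}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=\sum_{i=1}^n d_i.\tag{1}$$

**Assumption 1.** Each $f_i:\mathbb R^u\to\mathbb R$ is $\eta$-strongly convex and has a $\varphi$-Lipschitz gradient, where $0<\eta\le\varphi$.

Put $\kappa=\varphi/\eta$, $c=(\varphi+\eta)/2$ and $r=(\varphi-\eta)/2$.

**Assumption 2.** The matrices $W(k)$ are i.i.d., symmetric and doubly stochastic, and $\|\mathbb E\,W(k)^2-J\|_2\le\sigma^2$, where $0<\sigma<1$.

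Every i.i.d. symmetric doubly stochastic network with positive diagonal that is connected in mean satisfies Assumption 2 for some $\sigma$ [1, Lemma 3]. All of its realizations may be disconnected.

We consider algorithms in which agent $i$ stores $\xi_i\in\mathbb R^{m\times u}$ and sends $b$ *messages*, the rows of $y_i\in\mathbb R^{b\times u}$:

$$\begin{aligned}
g_i(k)&=\nabla f_i\big(C\xi_i(k)+\zeta_i(k)\big),\qquad y_i(k)=D\xi_i(k)+Eg_i(k),\\
\xi_i(k+1)&=A\xi_i(k)+Bg_i(k)+F\sum_{j}w_{ij}(k)y_j(k).
\end{aligned}\tag{2}$$

Here $A,\dots,F$ are constant real matrices. The commanded allocation is $C\xi_i$, and $\zeta_i$ disturbs the actual output. Each $\zeta(k)$ is a bounded measurable function of $W(0),\dots,W(k-1)$. It may therefore come from an attacker who observes the past.

The initialization usually fixes a conserved average. To allow for this, we fix a subspace $\mathcal S\subseteq\mathbb R^m$ with $(A+FD)\mathcal S\subseteq\mathcal S$ and $B+FE\in\mathcal S$. A perturbation of $\xi$ is *admissible* if the columns of its average over the agents lie in $\mathcal S$.

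The weighted gradient method has $m=b=1$ and $\mathcal S=\{0\}$. The algorithm of [1] has $m=b=2$, with $\mathcal S$ spanned by $(1,1)^T$, and the state disturbances considered there are admissible. Consensus optimization methods such as NIDS also have the form (2) with $b=1$.

An *instance* consists of $n$, $u$, the costs and the law of $W(k)$. It has *recovery rate* $\rho$ if there is a constant $M$ such that

$$\|\xi(k)-\xi'(k)\|_E\le M\rho^k\|\xi(0)-\xi'(0)\|,\qquad k\ge0,\tag{3}$$

for all pairs of runs with the same $W$ and $\zeta$, whose initial states are deterministic and differ admissibly. The *worst-case recovery rate* is

$$\rho_{\rm w}=\inf\{\rho>0:\text{every instance satisfying Assumptions 1 and 2 has recovery rate }\rho\}.$$

The constant $M$ may depend on the instance. If $\rho_{\rm w}<1$, we call $1/(1-\rho_{\rm w})$ the *recovery time*.

*Remark 1.* Taking $\zeta=0$ and letting $\xi'$ be an optimal equilibrium shows that (3) with $\rho<1$ implies linear convergence. Recovery is a stronger requirement, since a perturbation must also be forgotten while other disturbances continue. Our lower bounds concern recovery. An undisturbed run may converge faster.

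## III. Algorithm Development

### A. Rate conditions

The map $x\mapsto\nabla f_i(x)-cx$ is $r$-Lipschitz. Hence the difference of two runs, again denoted by $\xi$, satisfies

$$\begin{aligned}
&x_i=C\xi_i,\qquad g_i=cx_i+re_i,\qquad y_i=D\xi_i+Eg_i,\\
&\xi_i^+=A\xi_i+Bg_i+F\sum_jw_{ij}y_j,\qquad\|e_i\|\le\|x_i\|.
\end{aligned}\tag{4}$$

Replacing the network by a scalar $t$ gives the *mode* $t$:

$$\xi^+=A_t\xi+B_te,\qquad x=C\xi,\qquad y=(D+cEC)\xi+rEe,\tag{5}$$

where $A_t=A+cBC+tA'$, $A'=F(D+cEC)$ and $B_t=r(B+tFE)$. Let

$$\mathcal T=[-\sigma,\sigma]\cup\{1\},\qquad v(t)=(\sigma^2-t^2)_+.$$

Mode $1$ describes the average, and its state is restricted to $\mathcal S$.

A *certificate for* $\rho$ consists of $\tau\ge0$, a $b\times b$ matrix $\Lambda\succeq0$, and bounded, uniformly positive definite matrices $P(t)$, $t\in\mathcal T$, such that

$$|A_t\xi+B_te|_{P(t)}^2+v(t)|y|_\Lambda^2+\tau(x^2-e^2)\le\rho^2|\xi|_{P(t)}^2,\qquad t\in\mathcal T,\tag{6}$$

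$$F^TP(t)F\preceq\Lambda,\qquad|t|\le\sigma.\tag{7}$$

Inequality (6) must hold for all $e\in\mathbb R$ and all $\xi\in\mathbb R^m$, with $\xi\in\mathcal S$ when $t=1$. For fixed $\rho$ and $t$, it is a linear matrix inequality of order at most $m+1$. It involves neither $n$ nor $u$. Let $\rho_{\rm c}$ be the infimum of the rates that have a certificate.

If $P(t)$ is constant on $[-\sigma,\sigma]$, one obtains a common Lyapunov test of the type used for switching networks in [5]. Independence allows $P$ to depend on the eigenvalue $t$ of the mean network. Condition (7) accounts for fluctuations that leave one mode and enter another.

### B. One-message deviation-tracking method

In the following algorithm, $p_i$ is a scaled price and $z_i$ is the share of the demand currently assigned to agent $i$. The sum of the $z_i$ is conserved, so the variables $x_i-z_i$ add up to the global deviation.

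**Algorithm 1.** Set $\alpha=\min\{(1-\sigma)/4,\ 1/(80\sqrt\kappa)\}$ and $z_i(0)=d_i$. Choose $x_i(0)$ and $p_i(0)$ arbitrarily. At each iteration, agent $i$ sends $p_i$, computes $\ell_i=\frac14\sum_jw_{ij}(p_i-p_j)$, and updates

$$\begin{aligned}
x_i^+&=x_i-\alpha\big(\nabla f_i(x_i)/\sqrt{\eta\varphi}-p_i\big),\\
p_i^+&=p_i-\ell_i-\alpha(x_i-z_i),\\
z_i^+&=z_i-\ell_i.
\end{aligned}$$

This has the form (2) with $m=3$, $b=1$ and $\mathcal S=\{z=0\}$. If $x^*$ solves (1), then $x=z=x^*$ and $p_i=\nabla f_i(x_i^*)/\sqrt{\eta\varphi}$ form an equilibrium for every $W$, because the optimal marginal costs agree. The structure is of the known primal-dual type [17]. Our contribution is the scaling of the gains and the resulting rate.

## IV. Convergence Analysis over Stochastic Networks

We first show that a certificate is sufficient.

**Theorem 1.** *Suppose that $\rho$ has a certificate. Then (3) holds under Assumptions 1 and 2, with $M$ independent of the instance. In particular, $\rho_{\rm w}\le\rho_{\rm c}$.*

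*If admissible perturbations $\psi(k)$, depending only on $W(0),\dots,W(k)$, are also added to the update of one run, then*

$$\|\xi(k)-\xi'(k)\|_E\le M\Big(\rho^k\|\xi(0)-\xi'(0)\|+\sum_{l<k}\rho^{k-1-l}\|\psi(l)\|_E\Big).$$

*Proof.* Let $\bar W=\mathbb EW$ and $\Delta=W-\bar W$. Then $\Delta\mathbf 1=0$ and

$$0\preceq\mathbb E\Delta^2\preceq\sigma^2(I-J)-(\bar W-J)^2.\tag{8}$$

Expand (4) in an orthonormal eigenbasis of $\bar W$ whose first vector is $\mathbf 1/\sqrt n$. Denote the components by $\xi^l$, $e^l$, and so on. The eigenvalues satisfy $t_1=1$ and, by (8), $|t_l|\le\sigma$ for $l\ge2$. We have

$$(\xi^l)^+=A_{t_l}\xi^l+B_{t_l}e^l+F(\Delta y)^l.$$

The last term has conditional mean zero given the past, and it vanishes for $l=1$. The columns of $\xi^1$ remain in $\mathcal S$.

Put $V=\sum_l|\xi^l|^2_{P(t_l)}$. By (7) and (8),

$$\mathbb E\Big[\sum_l|F(\Delta y)^l|^2_{P(t_l)}\,\Big|\,\text{past}\Big]\le\sum_lv(t_l)|y^l|_\Lambda^2.$$

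Apply (6) to each column of each component. Parseval's identity gives

$$\mathbb E[V^+\mid\text{past}]\le\rho^2V-\tau(\|x\|^2-\|e\|^2)\le\rho^2V.$$

The bounds on $P(t)$ now give (3). The statement about $\psi$ follows from the triangle inequality for the norm $(\mathbb EV)^{1/2}$. ∎

The converse needs four lemmas. The first shows that fixed convex costs can produce every input $e$ that lies strictly within the bound in (4).

**Lemma 1.** *Let $\rho>\rho_{\rm w}$. Fix a network satisfying Assumption 2, a dimension $q$, and $\theta_0\in(0,1)$. There is a constant $M$ such that $\|\xi(k)\|_E\le M\rho^k\|\xi(0)\|$ for every solution of (4) in dimension $q$ with the following properties: $\xi(0)$ is deterministic and admissible, $e(k)$ is a measurable function of $W(0),\dots,W(k-1)$, and $\|e_i\|\le\theta_0\|x_i\|$.*

Now let $b=1$. A *pulse* is a solution of (5) with $t\in\mathcal T$, a finitely supported scalar input $e$, and $\xi(0)=F\omega$. Here $\omega\in\mathbb R$, and $\omega=0$ if $t=1$. For a scalar sequence $s$, put $[s]_N=\sum_{k=0}^N\rho^{-2k}s(k)^2$.

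**Lemma 2.** *Let $b=1$ and $0<\rho<\rho_{\rm c}$. Suppose that $\varrho(A_t)<\rho$ for $|t|\le\sigma$ and that $\varrho(A_1|_{\mathcal S})<\rho$. Then there are $\mu>1$, an integer $N$, and finitely many pulses with $t_j\in(-\sigma,\sigma)\cup\{1\}$ such that*

$$\sum_j[x_j]_N\ge\mu\sum_j[e_j]_N,\qquad\sum_jv(t_j)[y_j]_N\ge\mu\rho^2\sum_j\omega_j^2.\tag{9}$$

*At least one of the two right-hand sides is positive.*

Together, these pulses generate more network noise than they need to start again. The next lemma gives a random symmetric operator that delivers this noise to the required modes. Its law does not depend on the vector to which it is applied.

**Lemma 3.** *Let $|t_j|<\sigma'$ and $Y_j,\nu_j\ge0$ for $j=1,\dots,l$, with $\sum_j(\sigma'^2-t_j^2)Y_j\ge\sum_j\nu_j$. Let $\varepsilon\in(0,1)$. There are Euclidean spaces $\mathcal H_j$ of dimension at least $m+1$, a symmetric $T_0$ on $\bigoplus_j\mathcal H_j$ with $\|T_0\|_2\le\sigma'$, and a random orthogonal $U$ such that $T=UT_0U^T$ has the following property.*

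*Fix $a>0$, a vector $y=(y^j)_j$ with $\|y^j\|^2\ge aY_j$, and subspaces $\mathcal V_j\subseteq\mathcal H_j$ of dimension at most $m+1$. With probability at least $1-\varepsilon$, the vectors $w^j=(yT)^j-t_jy^j$ satisfy*

$$\|w^j\|^2\ge(1-\varepsilon)a\nu_j,\qquad\|\operatorname{proj}_{\mathcal V_j}w^j\|\le\varepsilon\|w^j\|\qquad\text{for all }j.\tag{10}$$

The last lemma turns this operator into a network in which every agent sees a nearly isometric copy of the whole system.

**Lemma 4.** *Let $T_0$ be a symmetric $q\times q$ matrix with $\|T_0\|_2<\sigma$, and let $\varepsilon\in(0,1)$. There are integers $n$ and $u'>q$, and matrices $G_1,\dots,G_n\in\mathbb R^{u'\times q}$ with sum zero and singular values in $[1-\varepsilon,1+\varepsilon]$, with the following property. For every orthogonal $U$, there is a symmetric doubly stochastic $W$ with positive entries, measurable in $U$, such that*

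$$\|W-J\|_2\le\sigma,\qquad\sum_jw_{ij}G_j=G_iUT_0U^T\quad\text{for all }i.$$

The proofs of Lemmas 1–4 are in Appendices A–D.

**Theorem 2.** *Let $\eta<\varphi$. Every algorithm (2) with $b=1$ satisfies*

$$\rho_{\rm w}=\rho_{\rm c}.$$

*Proof.* By Theorem 1, it suffices to show that $\rho_{\rm w}\ge\rho$ whenever $0<\rho<\rho_{\rm c}$. If a spectral radius in Lemma 2 is at least $\rho$, this follows from two agents with costs $cx^2/2$ on a fixed network with eigenvalues $1$ and $t$. Otherwise, take the pulses of Lemma 2.

*Step 1: Gram matrices.* Number the pulses with $|t_j|<\sigma$ by $j=1,\dots,l$, adding a zero pulse if there are none. Put

$$Z_j=\sum_{k=0}^N\rho^{-2k}\begin{bmatrix}\xi_j(k)\\e_j(k)\end{bmatrix}\begin{bmatrix}\xi_j(k)\\e_j(k)\end{bmatrix}^T,\qquad Y_j=[y_j]_N,\qquad\nu_j=\rho^2\omega_j^2.$$

Let $Z_0$ be the sum of the corresponding matrices over the pulses in mode $1$, and set $t_0=1$ and $\nu_0=0$. Let $X_j$ be the leading $m\times m$ block of $Z_j$, and let $\Phi_j=[A_{t_j}\ B_{t_j}]$. Shifting the time index gives

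$$\Phi_jZ_j\Phi_j^T+\nu_jFF^T\succeq\rho^2X_j,\qquad j=0,\dots,l.\tag{11}$$

Some $X_j$ is nonzero. Otherwise $x_j$ vanishes up to time $N$ for every pulse. By (9), so do $e_j$, then $y_j$, and then $\omega_j$, contrary to Lemma 2.

*Step 2: a random system that grows.* By (9), the hypothesis of Lemma 3 holds for some $\sigma'<\sigma$. Fix a small $\varepsilon>0$, and take the spaces $\mathcal H_j$ and i.i.d. copies $T(k)$ of the operator from that lemma. Add $\mathcal H_0=\mathbb R^{m+1}$.

Let $\xi^j$ consist of $m$ rows in $\mathcal H_j$, and consider

$$(\xi^j)^+=A_{t_j}\xi^j+B_{t_j}e^j+Fw^j,\qquad j=0,\dots,l.\tag{12}$$

Here $x^j$ and $y^j$ are given by (5), $w^0=0$, and the other $w^j$ are as in Lemma 3. Start with $\xi^j(\xi^j)^T=X_j$. The columns of $\xi^0$ then lie in $\mathcal S$.

Suppose that, at some time and for some $a>0$,

$$\xi^j(\xi^j)^T\succeq aX_j\quad\text{for all }j.\tag{13}$$

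The matrix

$$Z_j'=aZ_j+\operatorname{diag}\big(\xi^j(\xi^j)^T-aX_j,\ 0\big)$$

is positive semidefinite, and its leading block is $\xi^j(\xi^j)^T$. Since $\dim\mathcal H_j\ge m+1$, we can choose $e^j$ so that the rows of $\xi^j$ together with $e^j$ have Gram matrix $Z_j'$. Gram–Schmidt makes this choice measurable. By (9),

$$\sum_j\|x^j\|^2\ge\mu\sum_j\|e^j\|^2,\tag{14}$$

and $\|y^j\|^2\ge aY_j$ for $j\ge1$.

Let $\mathcal V_j$ be the span of these $m+1$ rows. On the event (10), every $h\in\mathcal V_j$ and $s\in\mathbb R$ satisfy

$$\|h+sw^j\|^2\ge(1-\varepsilon)(\|h\|^2+s^2\|w^j\|^2).$$

Hence, by (11),

$$(\xi^j)^+\big((\xi^j)^+\big)^T\succeq(1-\varepsilon)\big(\Phi_jZ_j'\Phi_j^T+\|w^j\|^2FF^T\big)\succeq(1-\varepsilon)^2\rho^2aX_j.$$

Thus, with conditional probability at least $1-\varepsilon$, relation (13) holds at the next time with $(1-\varepsilon)^2\rho^2a$ in place of $a$. After the first failure of (10), set $e=0$ forever. Then (14) always holds, and

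$$\mathbb E\sum_j\|\xi^j(k)\|^2\ge\big((1-\varepsilon)^3\rho^2\big)^k\sum_j\operatorname{tr}X_j.\tag{15}$$

*Step 3: the network.* Apply Lemma 4 to $T_0$. The resulting $W(k)$ are i.i.d. and satisfy Assumption 2. Write $\xi^\perp=(\xi^1,\dots,\xi^l)$, and define $e^\perp$ and $y^\perp$ likewise. Give agent $i$ the state and input

$$\xi_i=(\xi^0,\ \xi^\perp G_i^T),\qquad e_i=(e^0,\ e^\perp G_i^T).$$

Since $\sum_jw_{ij}y^\perp G_j^T=y^\perp TG_i^T$, system (12) becomes a solution of (4). Its initial value is admissible because $\sum_iG_i=0$. Each $W(k)$ determines $T(k)$, since $G_i$ has full column rank. Hence $e(k)$ is a function of the past networks. By (14),

$$\|e_i\|\le\frac{1+\varepsilon}{(1-\varepsilon)\sqrt\mu}\,\|x_i\|.$$

The factor is less than one for small $\varepsilon$. Lemma 1 and (15) therefore give $\rho_{\rm w}^2\ge(1-\varepsilon)^3\rho^2$. Let $\varepsilon\to0$. ∎

*Remark 2.* The networks in the proof satisfy $\|W(k)-J\|_2\le\sigma$ in every realization. For one message, disconnection therefore adds nothing to the worst case. The worst-case rate is also the same whether or not $M$ is required to be independent of the instance.

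**Corollary 1.** *Let $\eta=\varphi$ and $b=1$. Then the worst case is attained by two agents, and*

$$\rho_{\rm w}^2=\rho_{\rm c}^2=\max\Big\{\varrho(A_1|_{\mathcal S})^2,\ \max_{|t|\le\sigma}\varrho\big(A_t\otimes A_t+v(t)A'\otimes A'\big)\Big\}.$$

*Proof.* Take two agents whose nontrivial network eigenvalue is $\pm\sigma$, with mean $t$. Their average evolves by $A_1$, and the second moment of their difference evolves by the displayed Kronecker matrix. This gives the lower bound.

Let $\rho^2$ exceed the maximum. For each $|t|\le\sigma$, there is $P\succ0$ with

$$A_t^TPA_t+v(t)A'^TPA'\prec\rho^2P.$$

If $F\ne0$, normalize $F^TPF=1$ and set $\Lambda=1$. Otherwise set $\Lambda=0$. Since $b=1$, we have $|A'\xi|_P^2=\Lambda y^2$, so (6) and (7) hold with $\tau=0$. The same $P$ works near $t$, so finitely many such matrices cover $[-\sigma,\sigma]$. For $t=1$, use a Lyapunov matrix of $A_1|_{\mathcal S}$. Theorem 1 completes the proof. ∎

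## V. Optimal Resilience

### A. A limit for all linear algorithms

We say that (2) *solves* (1) if, for zero demands, zero initial states and $\zeta=0$, the allocations $C\xi_i(k)$ converge in mean square to the optimum in every instance.

**Theorem 3.** *Let $\eta<\varphi$. If an algorithm (2), with any $m$ and $b$, solves (1) and has $\rho_{\rm w}<1$, then*

$$\frac{1+\rho_{\rm w}}{1-\rho_{\rm w}}\ge\max\Big\{\kappa,\ \frac{\sqrt{\kappa/3}}{1-\sigma^2}\Big\}.$$

The first term is the analogue of the centralized bound in [14]. The proof extends the hyperbolic-metric approach to gain margins [15], [16] by treating the network eigenvalue as a second complex variable.

*Proof.* Fix $\rho\in(\rho_{\rm w},1)$ and a complex $\theta$ with $|\theta|<1$. Identify $\mathbb R^2$ with $\mathbb C$, and take $e_i=\theta x_i$ in (4). Put $A_{t,\theta}=A_t+\theta B_tC$. This matrix is affine in $t$. Denote its slope by $A'_\theta$.

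Use two agents whose nontrivial network eigenvalue is $\pm\sigma$, with mean $\bar t=\sigma^2$ and variance $\bar v=\sigma^2(1-\sigma^2)$. Apply Lemma 1 with a rate between $\rho_{\rm w}$ and $\rho$. Equal initial states give $\varrho(A_{1,\theta}|_{\mathcal S})<\rho$, with $\mathcal S$ complexified. For opposite initial states $\pm\xi$, the sum

$$\|\xi\|_*^2=\sum_k\rho^{-2k}\mathbb E\|\xi_1(k)\|^2$$

is finite. It defines a Hermitian norm, which satisfies

$$\|A_{\bar t,\theta}\xi\|_*^2+\bar v\|A'_\theta\xi\|_*^2\le\rho^2\|\xi\|_*^2.$$

By the Cauchy–Schwarz inequality, every complex $t$ satisfies

$$\varrho(A_{t,\theta})\le R(t):=\rho\sqrt{1+|t-\bar t|^2/\bar v}.$$

Let $H(z,t)=C(zI-A_t)^{-1}B_t$. Then

$$\det(zI-A_{t,\theta})=\det(zI-A_t)\,\big(1-\theta H(z,t)\big).$$

Since $\theta$ is arbitrary, $H$ is holomorphic and $|H|\le1$ on $\{|z|>R(t)\}$. The same argument on $\mathcal S$ shows that $H(\cdot,1)$ extends holomorphically to $|z|>\rho$, with modulus at most one. These bounds are strict by the maximum principle, because $H$ vanishes at $z=\infty$.

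Next consider two agents on a fixed network with eigenvalue $t\in[-\sigma,\sigma]$. For the costs $cx^2/2\pm rx$, the optimum is $\mp r/c$. For two equal costs $cx^2/2+rx$, it is zero. Since the algorithm solves (1),

$$H(1,t)=-r/c\quad(-\sigma\le t\le\sigma),\qquad H(1,1)=0.\tag{16}$$

The Schwarz lemma for $H(\cdot,\bar t)$ in the variable $\rho/z$ gives $\rho\ge r/c$. This is the first bound.

We also have $\rho\ge\sigma$. Otherwise $R(1)=\rho/\sigma<1$, so $H(1,\cdot)$ is holomorphic on a disc centered at $\bar t$ that contains $1$. The identity theorem then contradicts (16).

Normalize the hyperbolic distance on the unit disc so that the distance from $0$ to $a\in[0,1)$ is $\mathsf d(a)=\log\frac{1+a}{1-a}$. Set

$$s=\sigma/\sqrt{4-3\sigma^2}\le\rho,\qquad z_0=\rho/s.$$

The function $H(z_0,\cdot)$ maps the disc $|t-\bar t|<2(1-\bar t)$ into the unit disc. By the Schwarz–Pick lemma, $H(z_0,\bar t)$ and $H(z_0,1)$ are at distance at most $\log3$. For each $t\in\{\bar t,1\}$, the same lemma bounds the distance between $H(1,t)$ and $H(z_0,t)$ by $\mathsf d(\rho)-\mathsf d(s)$. The triangle inequality and (16) give

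$$\log\kappa=\mathsf d(r/c)\le\log3+2\big(\mathsf d(\rho)-\mathsf d(s)\big).$$

Finally,

$$e^{\mathsf d(s)}=\frac{(\sqrt{4-3\sigma^2}+\sigma)^2}{4(1-\sigma^2)}\ge\frac1{1-\sigma^2}.$$

Letting $\rho\downarrow\rho_{\rm w}$ proves the second bound. ∎

### B. Attaining the limit

**Theorem 4.** *Algorithm 1 solves (1) and satisfies*

$$\frac1{1-\rho_{\rm w}^2}\le\max\Big\{1600\kappa,\ \frac{80\sqrt\kappa}{1-\sigma}\Big\}.$$

*Hence, for $\kappa>1$, the optimal recovery time among algorithms (2) that solve (1) is $\Theta(\kappa+\sqrt\kappa/(1-\sigma))$, with absolute constants.*

*Proof.* We exhibit a certificate. Write $K=\sqrt\kappa$ and $\nu=1/(8K)$, so that $\alpha\le\nu/10$. Let $g$ denote the gradient difference divided by $\sqrt{\eta\varphi}$, and put $R=x^2+g^2+p^2+z^2$. Choose $\tau$ so that

$$\tau(x^2-e^2)=2\alpha xg-\frac{2\alpha(x^2+g^2)}{K+1/K}\le2\alpha xg-8\nu\alpha(x^2+g^2).\tag{17}$$

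For $|t|\le\sigma$, let $\lambda=(1-t)/4\ge\alpha$ and

$$|\xi|^2_{P(t)}=x^2+p^2+\frac\alpha\lambda z^2+\nu(p-z)^2.$$

Since $F=(0,\frac14,\frac14)^T$, condition (7) holds with $\Lambda=1/8$.

In mode $t$, we have $\ell=\lambda p$. The increment of the first three terms, plus $v(t)p^2/8$, equals

$$-2\alpha xg-2\lambda p^2+\alpha^2(p-g)^2+\big(\lambda p-\alpha(z-x)\big)^2+\alpha\lambda p^2+\frac{v(t)}8p^2.$$

Because $\alpha\le\lambda$ and $\lambda^2+v(t)/16\le\lambda/2$, this is at most $-2\alpha xg-\alpha p^2/2+4\alpha^2R$. The increment of $(p-z)^2$ is

$$2\alpha(p-z)(z-x)+\alpha^2(z-x)^2\le\alpha(3x^2+3p^2-z^2)+2\alpha^2R.$$

Together with (17), these bounds show that the left side of (6), minus $|\xi|_{P(t)}^2$, is at most

$$-\nu\alpha R+5\alpha^2R\le-\nu\alpha R/2.\tag{18}$$

For $t=1$, we have $z=\ell=0$. Take $|\xi|^2_{P(1)}=x^2+p^2-2\nu xp$ on $\mathcal S$. The increment of $x^2+p^2$ is at most $-2\alpha xg+2\alpha^2R$. That of $-2xp$ is at most $\alpha(2x^2+g^2-p^2)+2\alpha^2R$. With (17), we again obtain (18).

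In both cases, $|\xi|_{P(t)}^2\le5R/4$. Hence $\rho^2=1-\alpha/(20K)$ has a certificate. Theorem 1 gives the rate, and Remark 1 gives convergence to the optimum. Theorem 3 supplies the matching lower bound. ∎

## VI. Comparison with the Weighted Gradient Method

Consider $x^+=x-\beta(I-W)\nabla f(x)$ with $\beta>0$, and put $\delta=1-\sigma$. The difference of two runs evolves by $I-\beta(I-W)\Theta(k)$, where $\Theta(k)$ is block diagonal and $\eta I\preceq\Theta(k)\preceq\varphi I$. On a fixed network, $\beta=1/\varphi$ therefore gives recovery rate $1-\delta/\kappa$, using the norm defined by $(I-W)^\dagger$. Theorem 2 shows that stochastic networks behave differently.

**Proposition 1.** *Let $\eta<\varphi$. For the weighted gradient method:*

1. *If $\beta>\dfrac{2\delta}{\sigma^2(\sqrt\varphi-\sqrt\eta)^2}$, then $\rho_{\rm w}>1$.*
2. *For every $\beta$, we have $1-\rho_{\rm w}^2\le\dfrac{4\kappa\delta^2}{\sigma^2(\kappa-1)^2}$.*
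3. *Both bounds are sharp as $\sigma\to1$ with $\eta$ and $\varphi$ fixed. If $\beta=s\delta$ for a fixed $0<s<2/(\sqrt\varphi-\sqrt\eta)^2$, then $\rho_{\rm w}<1$ for all small $\delta$. For $s=2(\varphi+\eta)/(\varphi-\eta)^2$, we have $1-\rho_{\rm w}^2\sim4\kappa\delta^2/(\kappa-1)^2$.*

*Proof.* Put $a_1=\beta\eta$, $a_2=\beta\varphi$, $\lambda=1-t$ and $\varepsilon=1-\rho^2$. Mode $1$ imposes no condition. After rescaling $P$ and $\tau$, conditions (6) and (7) become $0<P(t)\le1$ and

$$P(t)(x-\lambda G)^2+v(t)G^2+\tau(G-a_1x)(a_2x-G)\le\rho^2P(t)x^2$$

for all real $x$ and $G$. Equivalently,

$$\big(\tau(a_1+a_2)-2P(t)\lambda\big)^2\le4\big(\tau a_1a_2-P(t)\varepsilon\big)\big(\tau-v(t)-P(t)\lambda^2\big),\tag{19}$$

with both factors on the right nonnegative.

At $t=0$, this forces $\tau\ge\sigma^2$. At $t=\sigma$, with $\chi=P(\sigma)/\tau\le\sigma^{-2}$, it gives

$$(a_1+a_2-2\chi\delta)^2\le4(a_1a_2-\chi\varepsilon).\tag{20}$$

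If $\rho_{\rm w}\le1$, Theorem 2 provides a certificate for every $\varepsilon<0$. Letting $\varepsilon\uparrow0$ in (20) gives $(\sqrt{a_2}-\sqrt{a_1})^2\le2\delta/\sigma^2$, which proves 1). Maximizing over $\beta$ in (20) gives $\varepsilon\le4\chi\kappa\delta^2/(\kappa-1)^2$, which proves 2).

For 3), fix $\tau>1$, and let $h=\tau s(\eta+\varphi)/2$ and $P(t)=\min\{1,h\delta/\lambda\}$. If $\lambda\ge h\delta$, the left side of (19) vanishes and its last factor is positive for small $\delta$. If $\lambda<h\delta$, the left side is at most $4\delta^2(h-1)^2$ and the last factor is $\tau-O(\delta)$. Thus $\varepsilon=\varepsilon_0\delta^2$ is certified for small $\delta$ whenever

$$0<\varepsilon_0<\tau s^2\eta\varphi-(h-1)_+^2/\tau.$$

As $\tau\downarrow1$, the upper limit tends to $s^2\eta\varphi-\big(s(\eta+\varphi)/2-1\big)_+^2$. This is positive on the stated range of $s$, and it equals $4\kappa/(\kappa-1)^2$ at the stated value. ∎

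For fixed $\kappa>1$, the best recovery time of the weighted gradient method therefore grows as $(1-\sigma)^{-2}$. That of Algorithm 1 grows as $(1-\sigma)^{-1}$.

*Remark 3.* For $\beta\le1/\varphi$, the amplification in Proposition 1 needs more than one resource. Indeed, if $u=1$, then $I-\beta(I-W)\Theta$ is column stochastic, so differences cannot grow in the $\ell_1$ norm. Recovery thus cannot be reduced to the scalar case. Proposition 1 also does not assert divergence of the undisturbed method.

## VII. Conclusion

For linear one-message algorithms with constant, common coefficients, conditions (6) and (7) give the exact worst-case recovery rate over i.i.d. symmetric networks. For any number of messages and $\kappa>1$, the optimal recovery time of linear resource allocation algorithms is $\Theta(\kappa+\sqrt\kappa/(1-\sigma))$, and one message suffices to attain it.

For two or more messages, which includes the algorithm of [1], we have proved only that the conditions are sufficient. Exact rates in that case remain open, as do exact rates for a fixed number of resources and for uncoordinated stepsizes.

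## Appendix A: Proof of Lemma 1

Let $\mathbb S$ be the space of symmetric $q\times q$ matrices, and take $\mathbb R^u=\mathbb R^q\times\mathbb S$. Fix $\theta_1\in(\theta_0,1)$. Choose a smooth compactly supported map $\Psi:\mathbb S\to\mathbb S$ with $\|\Psi\|_2\le\theta_1$ everywhere and $\Psi(S)=S$ for $\|S\|_2\le\theta_0$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For small $a,a'>0$, put

$$h(x,S)=\tfrac12\,\chi(a\log\|x\|)\;x\Psi(a'S)x^T,$$

where the cutoff equals one at $x=0$.

For $j=1,2$, the $j$th derivative of the cutoff is $O(a\|x\|^{-j})$. Hence $\|\nabla_x^2h\|_2\le\theta_1+O(a)$. Since $h$ vanishes for $\|x\|\ge e^{1/a}$, its other second derivatives are $O(a')$ for fixed $a$. Choosing first $a$ and then $a'$ gives $\|\nabla^2h\|_2\le1$. Thus $f=\frac c2\|\cdot\|^2+rh$ satisfies Assumption 1.

Let $\|x\|\le1$ and $\|e\|\le\theta_0\|x\|$. A scaled Householder reflection, or a multiple of the identity, gives $S\in\mathbb S$ with $xS=e$ and $\|S\|_2\le\theta_0$. Put $\pi(x,e)=(-x/2,S/a')$. The $S$-gradient of $h$ is even in $x$, so

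$$\nabla f\big(\pi(x,e)+(x,0)\big)-\nabla f\big(\pi(x,e)\big)=(cx+re,\ 0).$$

Give every agent the cost $f$, and let $M$ be the constant in (3) for this instance. Take a solution of (4) as in the lemma, and a finite horizon. The solution is uniformly bounded on this horizon, so we may scale it until $\|x_i(k)\|\le1$ throughout. Start one run at $\xi'(0)=0$ and the other at $(\xi(0),0)$. Up to the horizon, set

$$\zeta_i(k)=\pi(x_i(k),e_i(k))-C\xi_i'(k),$$

and set $\zeta=0$ afterwards. By induction, the difference of the runs is $(\xi(k),0)$ up to the horizon. Inequality (3) is homogeneous and $M$ does not depend on the horizon, so the lemma follows. ∎

## Appendix B: Proof of Lemma 2

Choose $\varepsilon>0$ so that $\theta=1+2\varepsilon$ satisfies $\theta^3\rho^2<\rho_{\rm c}^2$. Associate with each pulse the vectors

$$\mathbf a=(\rho^2\omega^2,\ [e]_\infty),\qquad\mathbf o=(v(t)[y]_\infty,\ [x]_\infty).$$

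By the spectral assumptions and compactness of $\mathcal T$, the linear maps $(\omega,e)\mapsto(x,y)$ are bounded uniformly in $t$ for these weighted norms. Let $\mathcal K$ be the closed convex hull of the pairs $(\mathbf a,\mathbf o)$ with $\mathbf a_1+\mathbf a_2=1$. This set is compact.

We claim that some point of $\mathcal K$ has $\mathbf o\ge(1+\varepsilon)\mathbf a$ componentwise. Suppose not. Separate the image of $\mathcal K$ under $(\mathbf a,\mathbf o)\mapsto\mathbf o-(1+\varepsilon)\mathbf a$ strictly from the nonnegative quadrant. After a small perturbation of the separating vector, we obtain $\lambda,\tau>0$ such that every pulse satisfies

$$\lambda v(t)[y]_\infty+\tau[x]_\infty\le(1+\varepsilon)\big(\lambda\rho^2\omega^2+\tau[e]_\infty\big).\tag{21}$$

For an arbitrary initial state $\xi$ of mode $t$, define

$$\rho^2V_t(\xi)=\sup_e\big\{\lambda v(t)[y]_\infty+\tau[x]_\infty-\theta\tau[e]_\infty\big\}.$$

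By (21) with $\omega=0$, the functional is strongly concave in $e$, uniformly in $t$. Hence the $V_t$ are uniformly bounded quadratic forms. They are nonnegative, as $e=0$ shows. For $|t|\le\sigma$, inequality (21) gives $V_t(F)\le(1+\varepsilon)\lambda<\theta\lambda$.

Separating the first time step gives

$$V_t(\xi^+)+\lambda v(t)y^2+\tau x^2\le\rho^2V_t(\xi)+\theta\tau e^2.\tag{22}$$

With $e=0$, this implies $\tau x^2\le\rho^2V_t(\xi)$. Multiply (22) by $\theta$ and add $\theta^3-\theta$ times the last inequality. Since $V_t\ge0$, we obtain

$$V_t(\xi^+)+\theta\lambda v(t)y^2+\theta^3\tau(x^2-e^2)\le\theta^3\rho^2V_t(\xi)-(\theta^3-\theta^2)\tau e^2.$$

Choose $\rho_1<\rho$ above the maximum of the spectral radii in the lemma, and put $Q_t(\xi)=\sum_k\rho_1^{-2k}\|A_t^k\xi\|^2$. These forms are uniformly bounded and positive definite. They satisfy $Q_t(\xi^+)\le\rho^2Q_t(\xi)+M'e^2$ for some constant $M'$.

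Adding a small multiple of $Q_t$ to $V_t$ now gives a certificate for $\theta^{3/2}\rho$, with multipliers $\theta\lambda$ and $\theta^3\tau$. For $t=1$, extend the form from $\mathcal S$ to any positive definite form. Since $\theta^{3/2}\rho<\rho_{\rm c}$, this is a contradiction, and the claim follows.

Approximate the point found by finite convex combinations, and absorb the weights by scaling the pulses. If the point has $\mathbf a_1=0$, set every $\omega_j$ to zero. If it has $\mathbf a_2=0$, set every $e_j$ to zero. By uniform boundedness, these changes do not affect the limit.

A close enough approximation satisfies $\mathbf o\ge\mu\mathbf a$ with $\mu=1+\varepsilon/2$, strictly in each coordinate where $\mathbf a$ is positive. The strict inequalities survive truncation at a large $N$, followed by a small inward move of any $t_j=\pm\sigma$. The remaining inequality, if any, has right side zero. This proves (9). ∎

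## Appendix C: Proof of Lemma 3

Put $v_j=\sigma'^2-t_j^2$. Call $j$ a *donor* if $v_jY_j\ge\nu_j$, and a *receiver* otherwise. The total surplus covers the total deficit. Hence there are fractions $\pi_{ji}\ge0$, from each donor $i$ to each receiver $j$, such that $\pi_{ii}:=1-\sum_{j\ne i}\pi_{ji}\ge0$ and

$$\pi_{ii}v_iY_i\ge\nu_i,\qquad v_jY_j+\sum_i\pi_{ji}v_iY_i\ge\nu_j.$$

For a large integer $L$, give each donor block dimension $L$ and each receiver block dimension $L^2$. Pair $\lfloor\pi_{ji}L\rfloor$ coordinates of donor $i$ with coordinates of receiver $j$, using each coordinate at most once. On each pair, let $T_0$ be

$$\begin{bmatrix}t_i&\sqrt{v_i}\\ \sqrt{v_i}&-t_i\end{bmatrix},$$

which has norm $\sigma'$.

On the remaining coordinates, let $T_0$ be diagonal. Choose its entries to be $\pm\sigma'$, except for at most one entry in $[-\sigma',\sigma']$ per block, so that the diagonal of block $j$ has average exactly $t_j$. This is always possible for a donor. For a receiver it is possible when $L$ is large, because $|t_j|<\sigma'$ and only $O(L)$ of its coordinates are paired.

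Let $\Delta=T_0-\bigoplus_jt_jI$ and $s_{ji}=\|\Delta_{ji}\|^2/\dim\mathcal H_i$. Each $\Delta_{jj}$ has trace zero. As $L\to\infty$, we have $s_{ji}\to\pi_{ji}v_i$ and $s_{ii}\to\pi_{ii}v_i$ for donors $i$ and receivers $j$, and $s_{jj}\to v_j$ for receivers $j$. Fix $L$ so that

$$\sum_is_{ji}Y_i\ge(1-\varepsilon/2)\nu_j\quad\text{for all }j.\tag{23}$$

Now replace $T_0$ by $T_0\otimes I_K$, which leaves the $s_{ji}$ unchanged. Let $U=\bigoplus_jU_j$, with independent Haar orthogonal $U_j$. Writing vectors as columns for the rest of this proof, we have

$$w^j=U_j\sum_i\Delta_{ji}U_i^Ty^i.$$

If $h$ and $h'$ are independent uniform unit vectors and $h$ has dimension $p$, then the moments of the sphere give

$$\mathbb E\big(h^TSh-\operatorname{tr}S/p\big)^2\le2\|S\|_2^2/p,\qquad\mathbb E(h^TS'h')^2\le\|S'\|_2^2/p$$

for symmetric $S$ and arbitrary $S'$. Put $\Sigma_j=\sum_is_{ji}\|y^i\|^2$. Expanding $\|w^j\|^2$ shows that, as $K\to\infty$,

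$$\|w^j\|^2=(1+o(1))\Sigma_j$$

in probability. The error is relative and uniform in $y$, because blocks with $s_{ji}=0$ vanish and the other $s_{ji}$ are fixed positive numbers.

For a fixed unit vector $h\in\mathcal V_j$, the same estimates give $h^Tw^j=o(1)\Sigma_j^{1/2}$ in probability, uniformly in $h$ and $y$. For the terms $i\ne j$, use independence of $U_i$ and $U_j$. For $i=j$, use polarization and $\operatorname{tr}\Delta_{jj}=0$.

Apply this to an orthonormal basis of each $\mathcal V_j$ and take a union bound. With (23), this gives (10) for large $K$. ∎

## Appendix D: Proof of Lemma 4

We first construct a network with a continuum of agents. Let $X$ and $X'$ be independent $u'\times q$ matrices with i.i.d. $N(0,1/u')$ entries, where $u'>q$. For symmetric $S$ with $\|S\|_2\le1$, put

$$X_S=XS+X'(I-S^2)^{1/2}.$$

The pair $(X,X_S)$ is exchangeable. We use the following standard consequence of Mehler's formula [18, Ch. 4]: every square-integrable $h$ with $\mathbb Eh(X)=0$ satisfies

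$$|\mathbb E\,h(X)h(X_S)|\le\|S\|_2\,\mathbb Eh(X)^2.\tag{24}$$

Let $Q$ and $Q_S$ be the polar factors of $X$ and $X_S$. Each is uniform on the compact connected manifold $\mathcal Q$ of $u'\times q$ matrices with orthonormal columns. Their joint law is invariant under orthogonal multiplication on the left. Therefore

$$\mathbb E[Q_S\mid Q]=Q\,\Gamma(S),\qquad\Gamma(S)=\mathbb E\,Q^TQ_S.$$

Indeed, the component orthogonal to the range of $Q$ vanishes by reflection in that range, and the remaining coefficient is invariant and hence constant.

The matrix $\Gamma(S)$ is symmetric by exchangeability. The map $\Gamma$ is continuous and satisfies $\Gamma(USU^T)=U\Gamma(S)U^T$. As $u'\to\infty$, we have $\mathbb E\|X-Q\|^2\to0$. Since $\mathbb EX^TX_S=S$, it follows that $\Gamma(S)\to S$ uniformly.

Choose $a>0$ with $\|T_0\|_2/(1-a)\le\sigma-2a$, and fix $u'$ so that $\|\Gamma(S)-S\|_2\le a$ for all $S$. The map

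$$S\mapsto S-\Gamma(S)+T_0/(1-a)$$

sends the ball $\|S\|_2\le\sigma-a$ into itself. Brouwer's theorem gives $S_0$ in this ball with $(1-a)\Gamma(S_0)=T_0$. For a given $U$, put $S=US_0U^T$ and $T=UT_0U^T$.

Next we discretize. For any $\delta>0$, partition $\mathcal Q$ into sets $\mathcal C_1,\dots,\mathcal C_n$ of equal measure and diameter at most $\delta$. To obtain them, start from a finer partition, move small masses between neighboring sets until all measures are rational, and subdivide. Define

$$Q_i=\mathbb E[Q\mid Q\in\mathcal C_i],\qquad w'_{ij}=(1-a)\,n\,\mathbb P(Q\in\mathcal C_i,\ Q_S\in\mathcal C_j)+a/n.$$

The matrix $W'$ is symmetric and doubly stochastic, with entries at least $a/n$. By (24), $\|W'-J\|_2\le\sigma-a$. Moreover,

$$\sum_iQ_i=0,\qquad\sum_jw'_{ij}Q_j=Q_iT+O(\delta).$$

Here and below, the constants depend only on $q$ and $u'$.

It remains to remove the error. Let $\mathbf Q$ be the $n\times u'q$ matrix whose rows are the vectorized $Q_i$. The entries of $Q$ are uncorrelated with variance $1/u'$, so $\frac{u'}n\mathbf Q^T\mathbf Q=I+O(\delta)$. Put

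$$\mathbf G=\mathbf Q\big(\tfrac{u'}n\mathbf Q^T\mathbf Q\big)^{-1/2},$$

and let $G_i$ be its rows, reshaped as matrices. They do not depend on $U$. They satisfy $G_i=Q_i+O(\delta)$ and $\sum_iG_i=0$, and their singular values are $1+O(\delta)$. Also, $\mathbf G^\dagger=\frac{u'}n\mathbf G^T$.

Let $\hat T$ be the symmetric matrix that represents $G\mapsto GT$, and put $\mathbf R=\mathbf G\hat T-W'\mathbf G$. The rows of $\mathbf R$ are $O(\delta)$ and sum to zero, and $\mathbf G^T\mathbf R$ is symmetric. Hence

$$\Xi=\mathbf R\mathbf G^\dagger+(\mathbf R\mathbf G^\dagger)^T-\mathbf G\mathbf G^\dagger\mathbf R\mathbf G^\dagger$$

is symmetric, with $\Xi\mathbf 1=0$ and $\Xi\mathbf G=\mathbf R$. Its entries are $O(\delta/n)$. For small $\delta$, the matrix $W=W'+\Xi$ therefore has positive entries and satisfies $\|W-J\|_2\le\sigma$ and $W\mathbf G=\mathbf G\hat T$. ∎
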